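# A phase transition for Wasserstein multivariate auto-regressive models at the unit root

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Wasserstein multivariate auto-regressive model of Jiang and Bigot when the number of series is large and the rows of the coefficient matrix sum to one, or nearly so. We ask whether the distributions that it generates have densities. On transient networks, we show that a unique causal stationary solution exists without any contraction condition, and that it describes the limit of finite, nearly unstable models. For smooth noise with homogeneous slopes, we identify its quantile density with the partition function of a directed polymer. This gives a necessary and sufficient condition for a density. On trees, the condition is that the entropy of the noise be smaller than the entropy of a row of coefficients. At equality, the distribution is singular with full support. Beyond it, the support is a Cantor set whose Hausdorff dimension we compute. On $\mathbb Z^d$, $d\ge3$, the dimension drops from one directly to zero. All these phases occur with real analytic noise that is uniformly as close to the identity as one wishes.

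## 1 Introduction

Time series of probability distributions arise in demography, finance and the monitoring of transport networks. One way to analyze them is to map each density to a Hilbert space, for example by the log quantile density transformation (Petersen and Müller, 2016). Another is to build auto-regressive (AR) models from the geometry of the Wasserstein space (Zhang et al., 2022; Chen et al., 2023; Zhu and Müller, 2023; Ghodrati and Panaretos, 2024). Jiang and Bigot (2022) extended the second approach to several interacting series. We recall their model, allowing countably many series.

**Definition 1.1.** Let $V$ be a finite or countable set. Let $A=(A_{ij})_{i,j\in V}$ be nonnegative, with finitely supported rows whose sums are at most one. Random measures $\mu_{i,t}$ on $[0,1]$, with quantile functions $X_{i,t}$, follow the centered Wasserstein multivariate AR model if
$$X_{i,t}=\epsilon_{i,t}\circ Y_{i,t},\qquad Y_{i,t}=id+\sum_jA_{ij}(X_{j,t-1}-id),\qquad i\in V,\ t\in\mathbb Z,\tag{1.1}$$
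where the $\epsilon_{i,t}$ are i.i.d. nondecreasing maps of $[0,1]$ with mean $id$.

Jiang and Bigot prove stationarity when $L\|A\|_2<1$, where $L\ge1$ is a mean-square Lipschitz constant of the noise. Like Zhu and Müller, and Ghodrati and Panaretos, they use the contraction principle of Wu and Shao (2004). Their estimator, which they apply to a network of 274 stations, is computed under the constraints $\sum_jA_{ij}\le1$. When all these constraints are active, $A$ is stochastic and has a unit root. Each forecast is then a Wasserstein barycenter of neighbouring distributions, and nothing pulls it back to the uniform law.

Two effects compete in this regime. Averaging makes the distributions more regular, while repeated composition with the noise makes them rougher. *Does the stationary distribution at a node have a density, and if not, what does it look like?* We know of no earlier work on this question.

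The closest results come from probability theory. At one fixed quantile level, (1.1) is a discrete-time relative of interacting diffusions with values in $[0,1]$. Under transient migration, these have an equilibrium for each mean, whatever the strength of the noise (Shiga, 1980; Cox and Greven, 1994). Greven and den Hollander (2007) contrast them with unbounded linear systems, which undergo a transition as the noise grows. We find that the bounded system has a transition too. It lies in the dependence of the equilibrium on its mean, which in (1.1) is the observed object.

### 1.1 Main contributions

We construct the stationary solution at a unit root (Theorem 3.1) and relate it to finite networks (Proposition 3.2). For noise with homogeneous slopes, we then obtain:

- an exact criterion for a density on every transient network (Theorem 4.1);
- the full phase diagram on trees, including the critical case and the dimension of the support (Theorem 4.2);
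- a dichotomy on lattices, between a density and a support that meets only polylogarithmically many bins of a histogram (Theorem 4.4).

### 1.2 Organization of the paper

Section 2 gives the background. Section 3 treats existence, uniqueness and finite networks. Section 4 contains the results on densities and supports, and Section 5 illustrates them with an explicit noise. The proofs are in the supplemental material that follows the conclusion.

## 2 Background on quantile functions and directed polymers

A probability measure $\mu$ on $[0,1]$ equals $X\#Leb$, where $X$ is its left-continuous quantile function, with $X(0)=X(0+)$. The Wasserstein distance $d_W$ is the $L^2$ distance between quantile functions. The support of $\mu$ is the closure of the range of $X$, and the quantile density $X'$ exists almost everywhere. We use two standard facts.

- **(Q1)** If $X'>0$ a.e., then $\mu$ has a density. If $X'=0$ a.e., then $\mu$ is singular.
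- **(Q2)** If $\int_0^1X'=1$, then $X$ is absolutely continuous and onto, so that $Leb\ll\mu$.

We write $\mathcal N(b)$ for the number of bins $[(l-1)/b,l/b]$, $1\le l\le b$, of positive $\mu$-mass. These bins cover the support.

Two stochastic matrices serve as our main examples.

- **The tree.** Fix $k\ge2$ and positive weights $a_1,\dots,a_k$ with sum one. The nodes are the finite words on $\{1,\dots,k\}$, and $A_{v,vc}=a_c$. This is the local structure of a large matrix whose rows carry these weights at random positions. We put $H=-\sum_ca_c\log a_c$.
- **The lattice.** Here $V=\mathbb Z^d$ with $d\ge3$, and $A_{ij}=1/(2d)$ for nearest neighbours.

**Definition 2.1.** Let $A$ be stochastic, and fix a node $o$, which is the root or the origin in the examples. Given positive weights $(w_{i,t})$, the polymer partition functions are
$$Z_n(j)=\sum_{i_0=o,\,i_1,\dots,\,i_n=j}\ \prod_{r=0}^{n-1}w_{i_r,-r}A_{i_ri_{r+1}},\qquad W_n=\sum_jZ_n(j).\tag{2.1}$$

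Suppose that the weights are i.i.d. copies of $w$, with $\mathbb Ew=1$ and $\log w$ bounded. Then $W_n$ is a positive martingale, with a limit $W$. By Kolmogorov's zero-one law, either $W>0$ a.s. (*weak disorder*) or $W=0$ a.s. (*strong disorder*). We rely on the following two results.

**Proposition 2.2** (Kahane and Peyrière, 1976; Biggins, 1977). *On the tree, weak disorder holds if and only if $\mathbb E[w\log w]<H$.*

**Proposition 2.3** (Junk and Lacoin, 2024, Theorem 2.1). *On the lattice, strong disorder implies $\lim_n n^{-1}\mathbb E\log W_n<0$.*

## 3 Wasserstein multivariate AR models on large networks

### 3.1 Existence, uniqueness and stationarity

We take the noise smooth, so that any singularity is created by the dynamics.

**Assumption 1.** The $\epsilon_{i,t}$ are i.i.d. copies of an increasing $C^1$ diffeomorphism $\epsilon$ of $[0,1]$ with $\mathbb E\epsilon=id$. There is a constant $\Lambda>0$ such that $\log\epsilon'$ is $\Lambda$-Lipschitz.

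With $K=e^\Lambda$, it follows that $1/K\le\epsilon'\le K$ and $\mathbb E\epsilon'(x)=1$. In place of contraction, we ask that two independent walks with transition matrix $A$ seldom meet at late times. We call such a network *transient*.

**Assumption 2.** As $m\to\infty$,
$$\tau_m(A):=\sup_i\sum_{r\ge m}\sum_j\big((A^r)_{ij}\big)^2\longrightarrow0.$$

This condition does not involve the noise. The inner sum equals $(\sum_ca_c^2)^r$ on the tree and is $O(r^{-d/2})$ on the lattice, so both are transient. So is any matrix whose row sums are bounded away from one.

Let $\mathcal F_t$ be generated by the noise up to time $t$. We call a solution of (1.1) *causal* if every $X_{i,t}$ is $\mathcal F_t$-measurable and has mean $id$. The second requirement says that the Fréchet mean of $\mu_{i,t}$ is $Leb$. Let $X^{(n)}_{i,t}$ be obtained by starting all series from $id$ at time $t-n$.

**Theorem 3.1.** *Under Assumptions 1 and 2, Model (1.1) has a unique causal solution. It is strictly stationary, and the measures $\mu_{i,t}$ a.s. have no atoms. For all $m,n\ge1$ and $p\in[0,1]$,*
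$$\mathbb E\big|X_{i,t}(p)-X^{(n)}_{i,t}(p)\big|\le(1-K^{-m})^{\lfloor n/m\rfloor}+\sqrt{\tau_m(A)}.\tag{3.1}$$

From now on, $X=X_{o,0}$ and $\mu=\mu_{o,0}$ refer to this solution.

### 3.2 Approximation by finite networks

Call $(j,t-1)$ a parent of $(i,t)$, with weight $A_{ij}$, when $A_{ij}>0$. Let $P_N$ be stochastic $N\times N$ matrices with marked nodes $o_N$. We say that they *approximate* a transient stochastic matrix $A$ if the following hold.

1. For every $n$ and all large $N$, the first $n$ generations of ancestors of $(o_N,0)$ form the same weighted graph as those of $(o,0)$.
2. There are a constant $C$ and a summable sequence $(\kappa_r)$ such that $\sum_j((P_N^r)_{ij})^2\le\kappa_r+C/N$ for all $i,r,N$.

Simple random walks on the tori $(\mathbb Z/\ell\mathbb Z)^d$ approximate the lattice. The de Bruijn networks, in which the word $i_1\dots i_\ell$ averages the $k$ words $i_2\dots i_\ell c$, approximate the tree with $a_c=1/k$, and one may take $\kappa_r=k^{-r}$.

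**Proposition 3.2.** *Let Assumption 1 hold and let $P_N$ approximate $A$. Put $A_N=(1-\delta_N)P_N$, where $\delta_N\in(0,1)$, $\delta_N\to0$ and $N\delta_N\to\infty$. Then the stationary distribution $\mu^N$ at $o_N$ is a.s. equivalent to $Leb$, and $\mu^N$ converges in law to $\mu$ for $d_W$.*

## 4 Regularity of the stationary distributions

In this section $A$ is stochastic, and Assumptions 1 and 2 hold.

### 4.1 A criterion for the existence of a density

To obtain exact thresholds, we suppose that the noise acts with the same strength at every location.

**Assumption 3.** The law of $\epsilon'(x)$ does not depend on $x$.

Let $w$ have this law. For a fixed level $p$, consider the slopes
$$w_{i,t}=\epsilon_{i,t}'(Y_{i,t}(p)).\tag{4.1}$$
Since $Y_{i,t}(p)$ is $\mathcal F_{t-1}$-measurable, the slopes with $t>s$ are i.i.d. copies of $w$ and are independent of $\mathcal F_s$. They define a polymer, whose martingale limit we denote by $W(p)$.

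It is well known in physics that small perturbations of coupled maps propagate like directed polymers (Pikovsky and Politi, 1998). Here the link is an identity that holds at stationarity.

**Theorem 4.1.** *Under Assumption 3, for almost every $p$ we have $X'(p)=W(p)$ a.s. Hence $\mu$ a.s. has a density in weak disorder, and is a.s. singular in strong disorder. If $\mathbb EW=1$, then $\mu$ is a.s. equivalent to $Leb$. On the tree and on the lattice, weak disorder implies $\mathbb EW=1$.*

In strong disorder the derivative vanishes, although $X$ still climbs from 0 to 1. The next results describe how it does so.

### 4.2 Trees

Let $\mathcal E=\mathbb E[w\log w]$. This is the mean Kullback–Leibler divergence $\mathbb E\,\mathrm{KL}(Leb\,\|\,\epsilon\#Leb)$. Define
$$\psi(\theta)=\mathbb E[w^\theta]\sum_{c=1}^ka_c^\theta,\qquad\alpha=\min\{\theta\in(0,1]:\psi(\theta)=1\}.$$
The function $\psi$ is strictly convex, with $\psi(0)=k$, $\psi(1)=1$ and $\psi'(1)=\mathcal E-H$. Thus $\alpha<1$ exactly when $\mathcal E>H$.

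**Theorem 4.2.** *On the tree, under Assumption 3, the following hold almost surely.*

1. *If $\mathcal E<H$, then $\mu$ is equivalent to $Leb$.*
2. *If $\mathcal E=H$, then $\mu$ is singular and its support is $[0,1]$.*
3. *If $\mathcal E>H$, then the support of $\mu$ is a Cantor set with Hausdorff and box dimensions equal to $\alpha$.*

*In all cases, the cumulative distribution function (cdf) of $\mu$ is Hölder continuous of every order smaller than $\alpha$.*

On the tree, $\|A\|_2^2=\sum_ca_c^2$ and the best constant $L$ satisfies $L^2=\mathbb Ew^2$. The contraction condition of Jiang and Bigot therefore reads $\psi(2)<1$, which covers only part of the first phase. Their standing assumption that the cdf is strictly increasing holds exactly when $\mathcal E\le H$.

The exponent $\alpha$ is the one that Durrett and Liggett (1983) attach to fixed points of the smoothing transformation. The three phases also resemble those of renormalized Mandelbrot cascades (Barral et al., 2014). There the recursion is linear and the measure lives on the boundary of the tree. Here the recursion is nonlinear, needs no renormalization, and produces a measure on the axis of the observations.

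The two main phases do not depend on Assumption 3.

**Proposition 4.3.** *On the tree, without Assumption 3, let $\mathcal E(x)=\mathbb E[\epsilon'(x)\log\epsilon'(x)]$. If $\sup_x\mathcal E(x)<H$, then $\mu$ is a.s. equivalent to $Leb$. If $\inf_x\mathcal E(x)>H$, then its support is a.s. a Cantor set of upper box dimension smaller than one.*

### 4.3 Lattices

On the lattice, no intermediate behaviour is possible.

**Theorem 4.4.** *On the lattice, under Assumption 3, the following hold.*

1. *In weak disorder, $\mu$ is a.s. equivalent to $Leb$.*
2. *In strong disorder, the support of $\mu$ is a.s. a Cantor set of box dimension zero. Moreover, there are $c,C>0$ such that*
$$c(\log b)^{d-2}\le\mathbb E\,\mathcal N(b)\le C(\log b)^{d+1},\qquad b\ge2.$$

In the second case, $X$ increases only by jumps, and these jumps are dense. A comparable picture is known for the Busemann process of the planar inverse-gamma polymer, where it follows from exact solvability (Bates et al., 2023).

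## 5 An explicit family of noise functions

For $\beta>0$, an integer $M\ge1$ and $U$ uniform on $[0,1]$, let
$$\epsilon(x)=\frac1{I_0(\beta)}\int_0^xe^{\beta\cos2\pi(Mu+U)}\,du,$$
where $I_0$ is the modified Bessel function. These real analytic maps satisfy Assumptions 1 and 3. The entropy
$$\mathcal E=\beta I_0'(\beta)/I_0(\beta)-\log I_0(\beta)$$
increases from 0 to $\infty$ with $\beta$, so all three phases of Theorem 4.2 occur. For $a_c=1/k$, the dimension is the smallest positive root of
$$k^{1-\alpha}I_0(\alpha\beta)=I_0(\beta)^\alpha.$$

On the lattice, weak disorder holds exactly for $\beta\le\beta_c$, where $\beta_c>0$ (Bolthausen, 1989; Comets and Yoshida, 2006; Junk and Lacoin, 2024). This threshold is finite. Indeed, $\mathbb EW_n^\theta\le((2d)^{1-\theta}\mathbb Ew^\theta)^n$, which tends to zero for some $\theta<1$ once $\mathcal E>\log(2d)$. Thus $\mu$ has a density up to and including $\beta_c$, and a zero-dimensional support for every larger $\beta$.

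The phases do not depend on $M$. On the other hand, $\epsilon$ and $X$ fix the multiples of $1/M$, so $d_W(\mu,Leb)\le1/M$. An arbitrarily small Fréchet variance is therefore compatible with every phase.

The transition is visible in finite models. In the setting of Proposition 3.2, the histogram of $\mu^N$ with $b$ bins converges in law to one with $\mathcal N(b)$ non-empty bins, because $\mu$ has no atoms. In strong disorder, the total variation distance between $\mu^N$ and $Leb$ tends to one in probability, by lower semicontinuity.

## 6 Conclusion

On a large transient network, the model remains stationary at a unit root, but its distributions may lose their densities and almost all of their support. Under homogeneous noise, the threshold is that of a directed polymer, and the geometry of the network determines what lies beyond it. We have not determined the exact power of $\log b$ in Theorem 4.4, nor the phase diagram between the two conditions of Proposition 4.3.

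## Supplemental material

For an interval $I=[p,p+h]\subset[0,1]$, write
$$D_{i,t}=X_{i,t}(p+h)-X_{i,t}(p),\qquad D=D(I)=D_{o,0}.$$
For a causal solution, $0\le D_{i,t}\le1$ and $\mathbb ED_{i,t}=h$. In particular, a fixed level is a.s. a continuity point. By Lebesgue's differentiation theorem and Fubini's theorem, almost every $p$ is *regular*, meaning that a.s. all the $X_{i,t}$ are differentiable at $p$. Fatou's lemma then gives $\mathbb EX'_{i,t}(p)\le1$. Omitting the node index denotes the vector over $V$.

### A Proof of Theorem 3.1

The proof is a quantitative form of the coupling argument used for interacting diffusions (Cox and Greven, 1994).

*Step 1: a moving average expansion.* Fix $p$. Consider a causal solution, or a process that equals $id$ up to some time and follows (1.1) afterwards. Put $\eta_{j,t}=X_{j,t}(p)-Y_{j,t}(p)$. Given $\mathcal F_{t-1}$, these variables are centered and independent over $j$, with variances at most $1/4$. Hence the whole family is orthogonal. By iteration,
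$$X_t(p)-p=\sum_{r<n}A^r\eta_{t-r}+\mathbb E[X_t(p)-p\mid\mathcal F_{t-n}].$$
Each coordinate of the last term tends to zero in $L^2$, by the reverse martingale theorem and the zero-one law. Therefore
$$X_t(p)-p=\sum_{r\ge0}A^r\eta_{t-r},\qquad\mathbb E\big[\big(A^m(X_t(p)-p)\big)_i^2\big]\le\tau_m/4.\tag{A.1}$$

*Step 2: coupling.* Let $e_t$ be the difference at level $p$ between two such processes, driven by the same noise. Once both follow (1.1), we have $e_{i,t}=s_{i,t}(Ae_{t-1})_i$. Here $s_{i,t}$ is the slope of the chord of $\epsilon_{i,t}$ between two $\mathcal F_{t-1}$-measurable points, and is set to one if they coincide. Thus $s_{i,t}\ge1/K$ and $\mathbb E[s_{i,t}\mid\mathcal F_{t-1}]=1$.

It follows that $e_{t+m}=Se_t$, for a random matrix with $S\ge K^{-m}A^m$ entrywise and $\mathbb E[S\mid\mathcal F_t]=A^m$. Coordinatewise,
$$|e_{t+m}|\le(S-K^{-m}A^m)|e_t|+K^{-m}|A^me_t|.$$
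By (A.1), the numbers $u_t=\sup_i\mathbb E|e_{i,t}|\le1$ satisfy
$$u_{t+m}\le(1-K^{-m})u_t+K^{-m}\sqrt{\tau_m}.$$
If both processes have followed (1.1) since time $t-n$, then $u_t$ is at most the right side of (3.1).

*Step 3: existence and uniqueness.* Let $n\to\infty$ and then $m\to\infty$. Two causal solutions must agree, and $X^{(n)}_{i,t}$ is Cauchy in $L^1(\Omega\times[0,1])$. The left-continuous version of the limit is adapted and strictly stationary. It satisfies (1.1), since the noise is Lipschitz and the rows have finite support. Its mean is $p$ for almost every $p$, hence for all $p$ by monotonicity. Step 2 now gives (3.1).

*Step 4: no atoms.* We have $D_{i,t}>0$ if and only if row $i$ has sum smaller than one, or $D_{j,t-1}>0$ for some $j$ with $A_{ij}>0$. By iteration, this event belongs to every $\mathcal F_{t-n}$. Its probability is positive, hence equal to one. Taking rational intervals shows that $X_{i,t}$ is strictly increasing. ∎

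### B Proof of Proposition 3.2

We have $\tau_m(A_N)\le\sum_{r\ge m}\kappa_r+C/(N\delta_N)$. So the upper limit in $N$ of the right side of (3.1) is arbitrarily small for suitable $m$ and $n$.

For fixed $n$ and large $N$, the $n$-step iterates at $o_N$ and at $o$ can be built from the same noise maps. Their uniform distance tends to zero with $\delta_N$. Since $\|f\|_2^2\le\|f\|_1$ when $|f|\le1$, convergence in law follows.

For fixed $N$ and regular $p$, the vector $x=\mathbb EX_t'(p)$ solves $x=(1-\delta_N)P_Nx+\delta_N\mathbf 1$. Hence $x=\mathbf 1$. Moreover, $X'_{i,t}(p)\ge\delta_N/K$. Equivalence to $Leb$ follows from (Q1) and (Q2). ∎

### C Proof of Theorem 4.1

Fix a regular $p$ and use the weights (4.1). The chain rule gives
$$X'(p)=\sum_jZ_n(j)X'_{j,-n}(p).\tag{C.1}$$
Let $\mathcal G_n$ be generated by the weights with $-n<t\le0$. It is independent of $\mathcal F_{-n}$, so $\mathbb E[X'(p)\mid\mathcal G_n]\le W_n$. Letting $n\to\infty$,
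$$\mathbb E[X'(p)\mid\mathcal G_\infty]\le W(p).$$

For the converse, let $\phi(x)=x/(1+x)$. The iterate $X^{(n)}=X^{(n)}_{o,0}$ is $C^1$. Its derivative at any fixed level has the law of $W_n$, by the argument following (4.1). Jensen's inequality yields
$$\mathbb E\phi\Big(\frac{X^{(n)}(p+h)-X^{(n)}(p)}h\Big)\ge\mathbb E\phi(W_n).$$
Let $n\to\infty$, using (3.1), and then $h\to0$. We obtain the first inequality in
$$\mathbb E\phi(W)\le\mathbb E\phi(X'(p))\le\mathbb E\phi\big(\mathbb E[X'(p)\mid\mathcal G_\infty]\big)\le\mathbb E\phi(W).$$
All three are thus equalities. As $\phi$ is strictly concave and strictly increasing, $X'(p)=W(p)$ a.s.

The dichotomy follows from Fubini's theorem and (Q1). If $\mathbb EW=1$, then $\int X'=1$ a.s., and (Q2) applies. Finally, on the tree and the lattice the polymer has the same law from every starting node. Hence $\mathbb E[W\mid\mathcal G_n]=W_n\,\mathbb EW$, and in the limit $W=W\,\mathbb EW$. In weak disorder this forces $\mathbb EW=1$. ∎

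### D Counting non-empty bins

The next lemma adapts the fractional moment method (Kahane and Peyrière, 1976; Comets and Vargas, 2006) to the nonlinear recursion. It does not use Assumption 3. Put $R_n=\{j:(A^n)_{oj}>0\}$.

**Lemma D.1.** *Let $\theta\in(0,1)$ and $\gamma>0$. Suppose that there are constants $z_n(j)$ such that, for every $p$ and with the weights (4.1),*
$$\mathbb E[Z_n(j)^\theta\mid\mathcal F_{-n}]\le z_n(j),\qquad\sum_jz_n(j)\le Ce^{-2\gamma n}.$$
*Then*
$$\mathbb E\,\mathcal N(b)\le C'\sum_{n\ge0}\min\big(|R_n|,\,b^\theta e^{-\gamma n}\big).$$

*Proof.* Put $\rho=\gamma/\Lambda$ and $\chi_{i,t}=\mathbf 1\{(AD_{t-1})_i>\rho\}$. Markov's inequality gives $\mathbb E\chi_{i,t}\le h/\rho$. On an interval of length at most $\rho$, the derivative of the noise varies by a factor of at most $e^\gamma$. Since also $D_{i,t}\le1$,
$$D_{i,t}\le\chi_{i,t}+e^\gamma w_{i,t}(AD_{t-1})_i.$$
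Iterating $m$ times,
$$D\le\sum_{n<m}e^{\gamma n}\sum_{j\in R_n}Z_n(j)\chi_{j,-n}+e^{\gamma m}W_m.$$
The last term tends to zero in probability, since its moment of order $\theta$ is at most $Ce^{-\gamma m}$. The function $\min(x,1)$ is subadditive and bounded by $x^\theta$, and $\chi_{j,-n}$ is $\mathcal F_{-n}$-measurable. Conditioning each term on $\mathcal F_{-n}$ gives
$$\mathbb E\min(bD,1)\le\frac h\rho\sum_{n\ge0}\min\big(|R_n|,\,Cb^\theta e^{-\gamma n}\big).\tag{D.1}$$

Since $\mu$ has no atoms, for large $l$ each non-empty bin contains a point of $\{X(r2^{-l}):0\le r\le2^l\}$. It then lies in the closed $1/b$-neighbourhood of this set. That neighbourhood has length at most $2/b+\sum_I\min(D(I),2/b)$, where $I$ runs over the dyadic intervals of length $2^{-l}$. Hence
$$\mathcal N(b)\le2+2\liminf_{l\to\infty}\sum_I\min(bD(I),1).$$
Fatou's lemma and (D.1) conclude. ∎

We will also use the following consequence of the Borel–Cantelli lemma along $b=2^l$. If $\mathbb E\mathcal N(b)=O(b^\theta)$, then the support a.s. has upper box dimension at most $\theta$. When $\theta<1$ it is a Cantor set, since it has empty interior and, as $\mu$ has no atoms, no isolated points.

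### E Proof of Theorem 4.2

The functions $X_c=X_{c,-1}$ depend on the noise in disjoint subtrees. So
$$X=\epsilon\circ\sum_ca_cX_c,\tag{E.1}$$
where the $X_c$ are independent copies of $X$, independent of $\epsilon=\epsilon_{o,0}$.

If $s$ is the slope of a chord of $\epsilon$ over a fixed interval, then $s$ is an average of values of $\epsilon'$. By Jensen's inequality and Assumption 3,
$$\mathbb Ef(s)\le\mathbb Ef(w)\quad\text{for convex }f.\tag{E.2}$$

For $\theta\in(0,1]$, let $S^\theta_n$ be the random walk started at zero whose step $\xi$ has the law
$$\mathbb Ef(\xi)=\psi(\theta)^{-1}\sum_c\mathbb E\big[(a_cw)^\theta f(\log(a_cw))\big].$$
Its drift is $\psi'(\theta)/\psi(\theta)$.

*Step 1: densities and the upper bound.* Theorem 4.1 and Proposition 2.2 give part 1 and the singularity in part 2. If $\mathcal E>H$ and $\alpha<\theta<1$, then $\sum_v\mathbb EZ_n(v)^\theta=\psi(\theta)^n$ with $\psi(\theta)<1$. Lemma D.1 gives $\mathbb E\mathcal N(b)=O(b^\theta)$. So the support is a Cantor set of upper box dimension at most $\alpha$.

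*Step 2: the Laplace transform of an increment.* We now treat all three cases together. Let $\Phi(z)=\mathbb Ee^{-zD}$. By (E.1) and (E.2),
$$\Phi(z)\le\mathbb E\prod_c\Phi(za_cw),\qquad\text{and so}\qquad\Phi(z)\le\mathbb E\prod_{|v|=n}\Phi(zZ_n(v)).\tag{E.3}$$
Fix $0<\theta<\alpha$. By convexity, $\psi(\theta)>1$ and $\psi'(\theta)<0$. The bounded variable
$$T=\sum_{|v|=n}Z_n(v)^\theta\,\mathbf 1\{Z_n(v)\le1/2\}$$
has mean $\psi(\theta)^n\,\mathbb P(S_n^\theta\le-\log2)$, which tends to infinity. Fix $n$ with $\mathbb ET>1$. There is then $y_0>0$ such that $\mathbb Ee^{-yT}\le e^{-y}$ for $0\le y\le y_0$.

Put $B=K/\min_ca_c$ and $\lambda=B^{-n}$, so that $Z_n(v)\ge\lambda$. Let $z_h=(2y_0/(\lambda h))^{1/\theta}$, with $h$ small enough that $z_h\ge1$. We claim that
$$\Phi(z)\le\exp(-\lambda hz^\theta/2),\qquad\lambda\le z\le z_h.\tag{E.4}$$
For $\lambda\le z\le1$, this follows from $\Phi(z)\le1-zh/2$. Suppose that (E.4) holds up to $2^r$, and let $2^r<z\le\min(2^{r+1},z_h)$. If $Z_n(v)\le1/2$, then $zZ_n(v)\in[\lambda,2^r]$. Bounding the other factors in (E.3) by one, we get
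$$\Phi(z)\le\mathbb E\exp(-\lambda hz^\theta T/2)\le\exp(-\lambda hz^\theta/2).$$
This proves (E.4) by induction. In particular, $\Phi(z_h)\le e^{-y_0}$.

*Step 3: Hölder continuity and the lower bound.* Since $Ba_cw\ge1$, (E.3) gives $\Phi(Bz)\le\Phi(z)^k$. Hence, uniformly in the position of $I$,
$$\mathbb P\big(D\le B^{-r}/z_h\big)\le e\,\Phi(B^rz_h)\le\exp(1-y_0k^r).$$
Take $h=2^{-l}$ and $r=\lceil\sqrt l\,\rceil$. These bounds are summable over all dyadic intervals. So a.s., for large $l$, every dyadic interval of length $2^{-l}$ has
$$D(I)\ge2^{-l/\theta-O(\sqrt l)}.$$
For each $\theta'<\theta$, it follows that $X(q)-X(p)\ge c\,(q-p)^{1/\theta'}$ for all $p<q$, with a random $c>0$. Thus the cdf is $\theta'$-Hölder. By the mass distribution principle, the support has Hausdorff dimension at least $\alpha$. With Step 1, this proves part 3 and the last assertion.

*Step 4: full support at criticality.* Let $\mathcal E=H$. Write $\Delta(p)=X(p+)-X(p)$ and
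$$g(r)=\mathbb E\sum_p\min(\Delta(p),r).$$
Then $g\le1$ and $g(r)=g(1)$ for $r\ge1$. Also $g(0+)=0$, by dominated convergence.

The $X_c$ are independent and have no fixed discontinuities, so they a.s. have no common jump. A jump of $X_c$ of size $\Delta$ produces a jump of $X$ of size $sa_c\Delta$. Here $s$ is the slope of a chord over an interval that is independent of $\epsilon$. Since $\min(\cdot,r)$ is concave, (E.2) gives
$$g(r)\ge\sum_c\mathbb E\Big[a_cw\;g\Big(\frac r{a_cw}\Big)\Big]=\mathbb E\,g\big(re^{-S^1_1}\big).$$
So $g(re^{-S_n^1})$ is a bounded supermartingale. The walk $S^1$ is centered and its steps are not a.s. zero, so it a.s. falls below $\log r$. Optional stopping gives $g(r)\ge g(1)$ for every $r\in(0,1)$. Therefore $g(1)=0$ and $X$ is continuous. As $X(0)=0$ and $X(1)=1$, the support is $[0,1]$. ∎

### F Proof of Proposition 4.3

Let $m(\theta)=\sup_x\mathbb E\epsilon'(x)^\theta$ and $\bar\psi(\theta)=m(\theta)\sum_ca_c^\theta$. Uniformly in $x$, as $\theta\to1$,
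$$\mathbb E[\epsilon'(x)^\theta]\sum_ca_c^\theta=1+(\theta-1)(\mathcal E(x)-H)+O\big((\theta-1)^2\big).$$

If $\inf_x\mathcal E(x)>H$, then $\bar\psi(\theta)<1$ for some $\theta<1$. By successive conditioning, Lemma D.1 applies with $z_n(v)=m(\theta)^n((A^n)_{ov})^\theta$, whose sum is $\bar\psi(\theta)^n$. This proves the second claim.

If $\sup_x\mathcal E(x)<H$, then $\bar\psi(\theta)<1$ for some $\theta\in(1,2]$. For nonnegative $x_c$,
$$\Big(\sum_cx_c\Big)^\theta\le\sum_cx_c^\theta+\sum_cx_c\Big(\sum_{c'\ne c}x_{c'}\Big)^{\theta-1}.$$
Take $x_c=a_cD_{c,-1}/h$. By independence and Jensen's inequality, the last sum has mean at most one. Chord slopes satisfy $\mathbb Es^\theta\le m(\theta)$, so (E.1) gives
$$\mathbb E(D/h)^\theta\le\bar\psi(\theta)\,\mathbb E(D/h)^\theta+m(\theta).$$
These moments are finite because $D\le1$, and hence they are bounded uniformly in $I$. The dyadic difference quotients of $X$ are thus uniformly integrable on $\Omega\times[0,1]$. It follows that $\mathbb EX'(p)=1$ for almost every $p$.

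By (C.1), the event $\{X'(p)>0\}$ belongs to every $\mathcal F_{-n}$, up to null sets. It therefore has probability one for almost every $p$. We conclude with (Q1) and (Q2). ∎

### G Proof of Theorem 4.4

Part 1 is contained in Theorem 4.1. Assume strong disorder.

*Upper bound.* By Proposition 2.3, $n^{-1}\mathbb E\log W_n\to-f$ for some $f>0$. Changing all the weights at one time changes $\log W_n$ by at most $2\Lambda$. Azuma's inequality gives $\mathbb P(W_n>e^{-nf/2})\le e^{-cn}$ for large $n$. By the Cauchy–Schwarz inequality and $\mathbb EW_n=1$,
$$\mathbb E\sqrt{W_n}\le e^{-nf/4}+e^{-cn/2}.$$
Since $Z_n(j)\le W_n$ and $|R_n|\le(2n+1)^d$, Lemma D.1 applies with $\theta=1/2$. In its bound, the terms with $n\le\gamma^{-1}\log b$ contribute $O((\log b)^{d+1})$, and the others contribute $O(1)$. In particular, the support is a Cantor set of box dimension zero.

*Lower bound.* Let $\nu$ be the uniform probability on $R_n$, a set of cardinality at least $cn^d$. Put $\bar D=\sum_j\nu_jD_{j,-n}$. Chord slopes are at least $1/K$, so $D\ge(2dK)^{-n}\bar D$.

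Subtracting (A.1) at the levels $p+h$ and $p$ gives
$$\bar D-h=\sum_{r\ge0}\sum_j(\nu A^r)_j\,\zeta_{j,-n-r},\qquad\zeta_{j,t}=D_{j,t}-\mathbb E[D_{j,t}\mid\mathcal F_{t-1}].$$
The $\zeta_{j,t}$ are orthogonal, and $\mathbb E\zeta_{j,t}^2\le\mathbb ED_{j,t}^2\le h$. The matrix $A$ is doubly stochastic and the entries of $A^r$ are $O(r^{-d/2})$, so
$$\sum_j(\nu A^r)_j^2\le\max_j(\nu A^r)_j\le C\min(n^{-d},r^{-d/2}).$$
Summing over $r$, we get $\operatorname{Var}\bar D\le C_1hn^{2-d}$.

For large $n$, divide $[0,1]$ into $J=\lfloor n^{d-2}/(8C_1)\rfloor$ equal intervals. By Chebyshev's inequality, each of them satisfies $D(I)\ge(2dK)^{-n}/(2J)$ with probability at least $1/2$. Take $n=\lfloor c_1\log b\rfloor$, with $c_1$ so small that this threshold exceeds $1/b$ for large $b$.

Consider the intervals with $D(I)>1/b$. The images under $X$ of their left endpoints lie in the support and are more than $1/b$ apart. They therefore belong to distinct non-empty bins, and $\mathbb E\mathcal N(b)\ge J/2$. This proves the bound for large $b$. For the remaining $b$ it follows from $\mathcal N(b)\ge1$. ∎

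## References

Barral, J., Kupiainen, A., Nikula, M., Saksman, E. and Webb, C. (2014). Critical Mandelbrot cascades. *Comm. Math. Phys.* 325.

Bates, E., Fan, W.-T. and Seppäläinen, T. (2023). Intertwining the Busemann process of the directed polymer model. arXiv:2307.10531.

Biggins, J. D. (1977). Martingale convergence in the branching random walk. *J. Appl. Probab.* 14.

Bolthausen, E. (1989). A note on the diffusion of directed polymers in a random environment. *Comm. Math. Phys.* 123.

Chen, Y., Lin, Z. and Müller, H.-G. (2023). Wasserstein regression. *J. Amer. Statist. Assoc.* 118.

Comets, F. and Vargas, V. (2006). Majorizing multiplicative cascades for directed polymers in random media. *ALEA* 2.

Comets, F. and Yoshida, N. (2006). Directed polymers in random environment are diffusive at weak disorder. *Ann. Probab.* 34.

Cox, J. T. and Greven, A. (1994). Ergodic theorems for infinite systems of locally interacting diffusions. *Ann. Probab.* 22.

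Durrett, R. and Liggett, T. M. (1983). Fixed points of the smoothing transformation. *Z. Wahrsch. Verw. Gebiete* 64.

Ghodrati, L. and Panaretos, V. M. (2024). On distributional autoregression and iterated transportation. *J. Time Series Anal.* 45.

Greven, A. and den Hollander, F. (2007). Phase transitions for the long-time behavior of interacting diffusions. *Ann. Probab.* 35.

Jiang, Y. and Bigot, J. (2022). Wasserstein auto-regressive models for modeling multivariate distributional time series. arXiv:2207.05442.

Junk, S. and Lacoin, H. (2024). Strong disorder and very strong disorder are equivalent for directed polymers. arXiv:2402.02562.

Kahane, J.-P. and Peyrière, J. (1976). Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.* 22.

Petersen, A. and Müller, H.-G. (2016). Functional data analysis for density functions by transformation to a Hilbert space. *Ann. Statist.* 44.

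Pikovsky, A. and Politi, A. (1998). Dynamic localization of Lyapunov vectors in spacetime chaos. *Nonlinearity* 11.

Shiga, T. (1980). An interacting system in population genetics. *J. Math. Kyoto Univ.* 20.

Wu, W. B. and Shao, X. (2004). Limit theorems for iterated random functions. *J. Appl. Probab.* 41.

Zhang, C., Kokoszka, P. and Petersen, A. (2022). Wasserstein autoregressive models for density time series. *J. Time Series Anal.* 43.

Zhu, C. and Müller, H.-G. (2023). Autoregressive optimal transport models. *J. R. Stat. Soc. Ser. B* 85.
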